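\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\va}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{Minimax drift estimation for discretely observed\\ mean-reverting models with $\alpha$-stable noises\\ and unknown volatility\footnote{\textit{MSC (2020)}: 60G52; 62M05; 62C20. \textit{Keywords}: CIR model, $\alpha$-stable, small noises, rough volatility, leverage, minimax rate.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drift parameters of $dy=(a_1-a_2y)dt+\va\sigma(t)dz$ are estimated from $n$ equidistant observations on $[0,1]$. The noise $z$ is strictly stable with known law and index $\alpha\in(1,2)$, and $y$ starts away from equilibrium. The volatility $\sigma$ is an unknown predictable process, bounded above and away from zero, which may react to the noise. If $\sigma$ is $\beta$-H\"older in $L^r$, then for any sequence $\va=\va_n\in(0,1]$ the minimax rate is
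\[
\va\, n^{-(1-\tau)(1/\alpha-1/2)},\qquad \tau=\min\Big\{\frac13,\ \frac{(1-2\beta)_+}{3-2/r}\Big\}.
\]
Thus the rate known for the parametric stable CIR type model survives if and only if $\beta\ge1/2$. With no regularity at all the rate is $\va n^{-(2-\alpha)/(3\alpha)}$, which still beats least squares. A convex M-estimator attains the rate, and it adapts to $(\beta,r)$ up to a logarithm. For $\va=1$, the same method recovers the integral of an arbitrary bounded predictable drift at the optimal rate $n^{-(2-\alpha)/(3\alpha)}$.
\end{abstract}

\section{Introduction}

The Cox-Ingersoll-Ross (CIR) model for interest rates combines a linear mean-reverting drift with a volatility that depends on the current level. A version with jumps and heavy tails is
\begin{equation}\label{cir}
dy(t)=(a_1-a_2y(t))dt+a_3\va\, y(t-)^{1/q}dz(t),\qquad y(0)=x_0,
\end{equation}
where $z$ is a spectrally positive stable process of index $\alpha\in(1,2)$. Suppose that $y$ is observed at the times $t_k=k/n$, $0\le k\le n$. Yang \cite{Yang} constructed a maximum likelihood type estimator from the stable density. When $\va\to0$ and $\va n^{1-1/\alpha}$ stays away from zero, it estimates $(a_1,a_2)$ with an error of order $\va n^{1/2-1/\alpha}$. This is far below the error $\va$ of least squares; see \cite{Long,LSS,MaYang}.

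The gain has a price. The likelihood uses the exact form of the volatility, while least squares uses only the martingale property of the noise term. We ask how much of the gain is left when the volatility is unknown. To this end we study
\begin{equation}\label{model}
dy(t)=(a_1-a_2y(t))dt+\va\sigma(t)dz(t),\qquad y(0)=x_0,
\end{equation}
where $z$ is a strictly $\alpha$-stable process of any skewness and $\sigma$ is an unknown predictable process. It may be a function of the level as in \eqref{cir}. It may also be rough in the sense of \cite{GJR}, and it may depend on the past of $z$, which is called leverage.

For fixed $\va$, stable quasi-likelihood estimators with drift error $n^{1/2-1/\alpha}$ were developed in \cite{Masuda19,CG} for symmetric noises, and in \cite{BC} for \eqref{cir} with $q=\alpha$. The skewed Ornstein-Uhlenbeck process is treated in \cite{KaM}, and total variation bounds for the Euler approximation are given in \cite{Clement}. All these papers assume a smooth volatility of known form. The work closest to ours is on least absolute deviations \cite{Masuda10,KuM}, where this form is not used. In \cite{KuM} the small jumps are those of a symmetric stable process and the volatility is a H\"older function of the state. Pure-jump models with nonparametric stochastic volatility are common in the estimation of $\alpha$; see e.g. \cite{Todorov}. We know of no earlier result on the optimal rate for the drift in such models.

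Our main result, Theorem \ref{main}, determines this rate when $\sigma$ is $\beta$-H\"older in $L^r$. No relation between $\va$ and $n$ is required. There are three regimes:
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
regularity & $0\le\beta\le\frac1{3r}$ & $\frac1{3r}\le\beta\le\frac12$ & $\frac12\le\beta\le1$\\ \hline
minimax rate & $\va n^{-\frac{2-\alpha}{3\alpha}}$ & $\va n^{-\frac{2-\alpha}{\alpha}\cdot\frac{1+\beta-1/r}{3-2/r}}$ & $\va n^{-\frac{2-\alpha}{2\alpha}}$
\end{tabular}
\end{center}
In the last regime the rate of \cite{Yang} is reached without knowing the volatility. In the first, one obtains the same rate with $n^{2/3}$ in place of $n$, even for a volatility that is merely predictable. The loss for $\beta<1/2$ is caused by leverage, since it disappears when $\sigma$ is independent of $z$ (Theorem \ref{adapt}). Theorem \ref{free} drops the parametric form of the drift as well.

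The estimator is a smoothed quantile regression (see \cite{Horowitz} for that idea) in which the smoothing kernel is the stable law itself. Its score is then exactly centered for every constant volatility. Combining two bandwidths makes the generator of $z$ annihilate the score to second order at the origin. As a result, leverage produces a bias mainly through steps that contain two large jumps. Cancellation of jump biases by a second bandwidth or a special kernel has been used for integrated volatility in \cite{JT,AG}.

For the lower bound we build a volatility that looks at the noise in the first half of each step and may rise briefly in the second half. The resulting increment is a martingale increment, yet its law is almost that of a shifted one. The construction rests on a Poisson equation for the adjoint generator, a device used for Skorokhod embeddings in \cite{DGPR}.

The results are stated in Section 2 and proved in Section 3. Two lemmas needed there are proved in Section 4.

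\section{Main results}

All processes live on a filtered probability space $(\Omega,\mathscr F,(\mathscr F_t),\PP)$ satisfying the usual hypotheses. Let $z$ be an $(\mathscr F_t)$-L\'evy process with mean zero, no Gaussian part and L\'evy measure
\[
\mu(dx)=\big(c_+1_{\{x>0\}}+c_-1_{\{x<0\}}\big)|x|^{-1-\alpha}dx,\qquad 1<\alpha<2,\quad c_+>0,\quad c_-\ge0.
\]
The constants $\alpha$, $c_\pm$ and $\va$ are known. Denote by $p_t$ the density of $z(t)$, and put $p=p_1$ and $h=1/n$. We write $\|x\|=\sup_{t\in[0,1]}|x(t)|$ and $\ba=(a_1,a_2)$.

\begin{condition}\label{c1}
The parameter $\ba$ belongs to a compact set $\mathbf A\subset\R^2$ with nonempty interior, on which $a_1\ne a_2x_0$. The sequence $\va=\va_n\in(0,1]$ is arbitrary.
\end{condition}

\begin{condition}\label{c2}
Let $K\ge2$, $\beta\in[0,1]$ and $r\in[1,\infty]$. The process $\sigma$ is predictable, and
\begin{itemize}
\item[(i)] $K^{-1}\le\sigma(t)\le K$ for all $t\in[0,1]$;
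\item[(ii)] for $0\le s<t\le1$, the variable $\zeta(s,t):=\big(|\sigma(t)-\sigma(s)|-K|y(t)-y(s)|\big)_+$ satisfies $\|\zeta(s,t)\|_{L^r}\le K|t-s|^\beta$.
\end{itemize}
\end{condition}

Part (ii) is void for $\beta=0$. The term $K|y(t)-y(s)|$ allows a Lipschitz dependence on the level. Our results and proofs remain valid if that term is deleted. Let $\mathscr P_n(\beta,r)$ be the family of all models \eqref{model}, on any filtered space, satisfying Conditions \ref{c1}--\ref{c2}.

We now define the estimator. Put
\begin{equation}\label{F}
G(x)=\PP\{x+z(1)>0\}-\PP\{z(1)>0\},\qquad F(x)=G(x)-\lambda^{-1-\alpha}G(\lambda x),
\end{equation}
where $\lambda=(2\max p/p(0))^{1/\alpha}$. By Lemma \ref{lF} below, $\Phi(x):=\int_0^xF(u)du$ is strictly convex and tends to infinity with $|x|$. For $\theta\in\R^2$ and a bandwidth $M\ge1$ let
\[
w_k=(1,-y(t_{k-1})),\qquad R_k(\theta)=y(t_k)-y(t_{k-1})-h\langle\theta,w_k\rangle,
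\]
\[
\hat\theta_n(M)=\mathop{\rm argmin}_{\theta\in\R^2}\sum_{k=1}^n\Phi\Big(\frac{R_k(\theta)}{M\va h^{1/\alpha}}\Big).
\]
The minimizer exists and is unique unless $y(t_0)=\dots=y(t_{n-1})$. It estimates
\[
\theta(\ba):=\frac{1-e^{-a_2h}}{a_2h}\,\ba,
\]
where the fraction is $1$ if $a_2=0$. So we define $\hat\ba_n(M)$ by $\theta(\hat\ba_n(M))=\hat\theta_n(M)$. An estimator is set to $0$ when it is undefined. Finally put
\[
\tau=\min\Big\{\frac13,\frac{(1-2\beta)_+}{3-2/r}\Big\},\qquad M_n=n^{\tau/\alpha},\qquad \rho_n(M)=\va n^{1/2-1/\alpha}M^{1-\alpha/2},
\]
and $\rho_n=\rho_n(M_n)=\va n^{-(1-\tau)(1/\alpha-1/2)}$.

\begin{theorem}\label{main}
Under Conditions \ref{c1}--\ref{c2},
\begin{equation}\label{upper}
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\mathscr P_n(\beta,r)}\PP\big\{|\hat\ba_n(M_n)-\ba|>x\rho_n\big\}=0.
\end{equation}
Moreover, there is $c>0$ such that for $i=1,2$,
\begin{equation}\label{lower}
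\liminf_{n\to\infty}\inf_{\tilde a_i}\sup_{\mathscr P_n(\beta,r)}\PP\big\{|\tilde a_i-a_i|\ge c\rho_n\big\}\ge\frac14,
\end{equation}
where the infimum is over all estimators based on $(y(t_k))_{0\le k\le n}$.
\end{theorem}

The bandwidth can be chosen from the data by Lepski's method \cite{Lepski}. Let $\mathscr M_n=\{1,2,4,\dots,2^J\}$, where $J$ is the least integer with $2^J\ge n^{1/(3\alpha)}$. Let $\hat M$ be the smallest $M\in\mathscr M_n$ such that
\[
|\hat\theta_n(M)-\hat\theta_n(M')|\le\rho_n(M')\log n\qquad\text{for all }M'\in\mathscr M_n\text{ with }M'\ge M.
\]

\begin{theorem}\label{adapt}
Suppose that Condition \ref{c1} holds.
\begin{itemize}
\item[(i)] For every $K$, $\beta$ and $r$ we have $\sup_{\mathscr P_n(\beta,r)}\PP\{|\hat\ba_n(\hat M)-\ba|>4\rho_n\log n\}\to0$.
\item[(ii)] Replace Condition \ref{c2}(ii) by the assumption that the whole path of $\sigma$ is $\mathscr F_0$-measurable, and hence independent of $z$. Then \eqref{upper} and \eqref{lower} hold over this class with $\tau=0$.
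\end{itemize}
\end{theorem}

In the next result neither coefficient has any structure or regularity.

\begin{theorem}\label{free}
Let $K\ge2$ and let $\mathscr Q$ be the family of all models
\[
y(t)=x_0+B(t)+\int_0^t\sigma(s)dz(s),\qquad B(t)=\int_0^tb(s)ds,
\]
with predictable processes $|b|\le K$ and $0\le\sigma\le K$. Put $u_n=n^{-2/(3\alpha)}$ and
\[
\hat B_n(t)=\frac{u_n}{F'(0)}\sum_{1\le k\le nt}F\Big(\frac{y(t_k)-y(t_{k-1})}{u_n}\Big).
\]
Then there are $C,c>0$ such that $\sup_{\mathscr Q}\E\|\hat B_n-B\|\le Cn^{-(2-\alpha)/(3\alpha)}$ and
\[
\liminf_{n\to\infty}\inf_{\tilde B}\sup_{\mathscr Q}\PP\big\{|\tilde B-B(1)|\ge cn^{-(2-\alpha)/(3\alpha)}\big\}\ge\frac14.
\]
\end{theorem}

The upper bound applies to the CIR type model by localization.

\begin{corollary}\label{cor}
Let $c_-=0$, $x_0>0$, $a_1\ge0$, $a_1\ne a_2x_0$, $q>0$ and $\va_n\to0$. Let $y\ge0$ solve \eqref{cir} with $a_3$ replaced by a predictable process $v$ such that $K^{-1}\le v\le K$ and $\|v(t)-v(s)\|_{L^r}\le K|t-s|^\beta$. Then $\rho_n^{-1}(\hat\ba_n(M_n)-\ba)$ is bounded in probability.
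\end{corollary}

Neither $q$ nor $v$ enters the estimator, and the restriction on $\va n^{1-1/\alpha}$ in \cite{Yang} is not needed. We do not identify the exact minimax constants. Also, the lower bounds concern the classes defined above. For $\beta<1/2$ they say nothing about the smaller class of volatilities that are functions of the current level alone.

\section{Proofs of the main results}

Below, $C$ and $c$ are positive constants that may change from line to line. They do not depend on $n$, $k$, $\va$, $M$ or the member of the class under consideration. Let $P_t$ be the semigroup of $z$ and let
\[
Lf(x)=\int[f(x+u)-f(x)-uf'(x)]\mu(du)
\]
be its generator. We begin with classical facts on $p$. They follow from the asymptotics in \cite[Section 2.5]{Zolotarev} and from \cite{Yamazato}; for $c_-=0$ see also \cite[Lemma 3.2]{Yang}.

\begin{lemma}\label{lp}
The density $p$ is smooth, strictly positive and unimodal, and $|p^{(j)}(x)|\le C_j(1+|x|)^{-1-\alpha-j}$ for $j\ge0$. The bound $p(x)\ge c(1+|x|)^{-1-\alpha}$ holds for $x\ge0$, and for all $x$ if $c_->0$. If $c_-=0$, then $p'(x)/p(x)\to\infty$ as $x\to-\infty$. In all cases $p'\ge-Cp$ and $\int(|p'|^2+|p''|^2)/p<\infty$.
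\end{lemma}

Put $\psi(x)=x^2\wedge1$ and $\phi(x)=\sqrt{1+x^2}-1$.

\begin{lemma}\label{lF}
The function $F$ and its derivatives are bounded, $F(0)=0$ and $F'>0$. Moreover,
\[
P_tF(0)=0\quad(t\ge0),\qquad |LF(x)|\le C\psi(x).
\]
\end{lemma}

\begin{proof}
We have $G(0)=0$ and $G'(x)=p(-x)$, so $F'(-x)=p(x)-\lambda^{-\alpha}p(\lambda x)$. If $x$ lies between $0$ and the mode, then $\lambda^{-\alpha}p(\lambda x)\le p(0)/2\le p(x)/2$. Otherwise $p(\lambda x)\le p(x)$ by unimodality, and $\lambda^{-\alpha}\le1/2$. Hence $F'(-x)\ge p(x)/2$.

By strict stability, $P_tG(x)=G((1+t)^{-1/\alpha}x)$. This gives $P_tG(0)=0$, and so $P_tF(0)=0$ by scaling. Differentiating at $t=0$ gives $LG(x)=-xp(-x)/\alpha$. Therefore
\[
LF(x)=-\frac x\alpha\big[p(-x)-p(-\lambda x)\big].
\]
The last assertion follows because $p$ is Lipschitz and $xp(x)$ is bounded.
\end{proof}

Let $\gamma$ be predictable with $0\le\gamma\le C$, and let $X(t)=\int_0^t\gamma\,dz$. By It\^o's formula,
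\begin{equation}\label{ito}
f(t,X(t))-\int_0^t\big(\partial_sf+\gamma(s)^\alpha Lf\big)(s,X(s))ds\quad\text{is a martingale}
\end{equation}
whenever $\partial_tf$, $\partial_xf$ and $\partial_x^2f$ are bounded and continuous. Since $L\phi$ is bounded, we obtain $\E[\phi(X(t)/M)|\mathscr F_0]\le CtM^{-\alpha}$. Note that $(1+|x|)\psi(x)\le C\phi(x)$ and $|x|\le1+\phi(x)$. Thus for $t\le1\le M$, also conditionally on $\mathscr F_0$,
\begin{equation}\label{mom}
\E|X(t)|\le C,\qquad \E\psi(X(t)/M)\le CM^{-\alpha},\qquad \E\big[|X(t)|\psi(X(t)/M)\big]\le CM^{1-\alpha}.
\end{equation}
In the same way $\E\psi(z(t))\le Ct$ for all $t\ge0$.

Let $y_0$ be the solution of \eqref{model} with $\va=0$. Then $y(t)-y_0(t)=\va\int_0^te^{-a_2(t-s)}\sigma(s)dz(s)$. By \eqref{mom}, scaling and Doob's inequality,
\begin{equation}\label{path}
\E|y(t)|\le C,\qquad \E|y(t)-y(s)|\le C|t-s|^{1/\alpha},\qquad \PP\{\|y-y_0\|>x\}\le C\va/x.
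\end{equation}
Solving \eqref{model} over one step gives the exact identity
\begin{equation}\label{step}
R_k(\theta(\ba))=\va h^{1/\alpha}X_k,\qquad X_k:=h^{-1/\alpha}\int_{t_{k-1}}^{t_k}e^{-a_2(t_k-s)}\sigma(s)dz(s).
\end{equation}
We write $X_k=X_k(1)$, where for $t\in[0,1]$
\[
X_k(t)=\int_0^t\gamma_k\,dz_k,\qquad \gamma_k(t)=e^{-a_2h(1-t)}\sigma(t_{k-1}+ht),
\]
and $z_k(t)=h^{-1/\alpha}[z(t_{k-1}+ht)-z(t_{k-1})]$ has the law of $z$. Let $\E_{k-1}$ be the conditional expectation given $\mathscr F_{t_{k-1}}$, and put $d_n(M)=n^{-1/2}M^{-\alpha/2}$.

\begin{lemma}\label{lbias}
Under Conditions \ref{c1}--\ref{c2}, for $M\ge M_n$ we have $\E_{k-1}F(X_k/M)^2\le CM^{-\alpha}$ and
\begin{equation}\label{bias}
\E\big|\E_{k-1}F(X_k/M)\big|\le Cd_n(M)(M_n/M)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $F^2\le C\psi$ and \eqref{mom}. For the second, put $\bar\sigma=\sigma(t_{k-1})$ and
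\[
f(t,x)=(P_{u(t)}F)(x/M),\qquad u(t)=\bar\sigma^\alpha(1-t)M^{-\alpha}.
\]
Then $f(0,0)=0$ by Lemma \ref{lF}. Also $Lf(t,x)=M^{-\alpha}(P_{u(t)}LF)(x/M)$ and $\partial_tf=-\bar\sigma^\alpha Lf$. Since $\psi(x+x')\le2\psi(x)+2\psi(x')$, Lemma \ref{lF} gives $|P_uLF(x)|\le C(\psi(x)+u)$. It follows from \eqref{ito} that
\begin{equation}\label{b1}
\big|\E_{k-1}F(X_k/M)\big|\le CM^{-\alpha}\int_0^1\E_{k-1}\big[|\gamma_k(t)-\bar\sigma|H(t)\big]dt,
\end{equation}
where $H(t)=\psi(X_k(t)/M)+M^{-\alpha}\le2$. By \eqref{mom},
\[
\E_{k-1}H(t)\le CM^{-\alpha},\qquad \E_{k-1}[|X_k(t)|H(t)]\le CM^{1-\alpha}.
\]
As $|\gamma_k-\bar\sigma|\le C$, the left side of \eqref{bias} is at most
\[
CM^{-2\alpha}=Cd_n(M)\,n^{1/2}M^{-3\alpha/2}.
\]
This proves \eqref{bias} when $\tau=1/3$.

Now suppose $\tau=(1-2\beta)_+/(3-2/r)$. Solving \eqref{model} from $t_{k-1}$ to $t_{k-1}+ht$ and using Condition \ref{c2}(ii), we get
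\[
|\gamma_k(t)-\bar\sigma|\le C\big[h(1+|y(t_{k-1})|)+h^{1/\alpha}|X_k(t)|+\zeta(t_{k-1},t_{k-1}+ht)\big].
\]
By H\"older's inequality and $H\le2$, the expectation of $\zeta H$ is at most $Ch^\beta M^{-\alpha(1-1/r)}$. Together with \eqref{path} and \eqref{b1}, this bounds the left side of \eqref{bias} by
\[
C\big[h^{1/\alpha}M^{1-2\alpha}+h^\beta M^{-\alpha(2-1/r)}\big]=Cd_n(M)\big[n^{1/2-1/\alpha}M^{1-3\alpha/2}+n^{1/2-\beta}M^{-\alpha(3/2-1/r)}\big].
\]
The first term in the last bracket is at most $M^{-1/2}$. The second is at most $(M_n/M)^{\alpha(3/2-1/r)}$ by the choice of $\tau$, and this exponent exceeds $1/2$.
\end{proof}

The next two lemmas are proved in the Appendix. The first shows that the regressors are not degenerate.

\begin{lemma}\label{ldesign}
Suppose that Conditions \ref{c1} and \ref{c2}(i) hold. For each $\eta>0$ there are $l,c_1>0$ such that, for all large $n$ and all models, the event
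\[
\Omega_n=\Big\{\|y\|\le l,\quad \frac1n\sum_{k=1}^n\langle v,w_k\rangle^21_{\{|X_k|\le l\}}\ge c_1|v|^2\ \text{ for all }v\in\R^2\Big\}
\]
has probability at least $1-\eta$.
\end{lemma}

The second says that a short and rare extension of the stable clock can imitate a shift. For densities $f,g$ write $\chi^2(f\,|\,g)=\int(f-g)^2/g$.

\begin{lemma}\label{lshift}
There are $\delta_0,c_0\in(0,1)$ with the following property. Let $0<\delta\le\delta_0$, $M\ge1$ and $\Delta_*=c_0\delta M^{1-2\alpha}$. For each $\Delta\in[0,\Delta_*]$ there is a conditional law, measurable in $\Delta$, of a variable $T\in[0,\delta]$ given a variable $X$ with density $p_{1/2}$, such that
\begin{equation}\label{rare}
\PP\{T>0\}\le CM^{-\alpha}.
\end{equation}
Moreover, if $z'$ is a copy of $z$ independent of $(X,T)$ and $q_\Delta$ is the density of $X+z'(\frac12+T)$, then
\begin{equation}\label{chi}
\chi^2\big(q_\Delta(\cdot-\Delta)\,\big|\,q_0\big)\le C\Delta_*^2\big(\Delta_*^2+M^{\alpha-2}\big).
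\end{equation}
\end{lemma}

\noindent{\it Proof of Theorem \ref{main}.} We prove \eqref{upper} in Step 1 and \eqref{lower} in Steps 2 and 3. On bounded sets, the map $\ba\mapsto\theta(\ba)$ and its inverse have Jacobian $I+O(h)$. We may therefore pass freely between $\ba$ and $\theta$.

{\bf Step 1.} Fix $\eta>0$ and take $\Omega_n$ from Lemma \ref{ldesign}. Constants in this step may depend on $\eta$. Let $M\ge M_n$ and substitute $\theta=\theta(\ba)+M\va h^{1/\alpha-1}v$. By \eqref{step}, the estimator corresponds to the minimizer $\hat v$ of the convex function
\[
g(v)=\frac1n\sum_{k=1}^n\Phi\big(X_k/M-\langle v,w_k\rangle\big),\qquad\text{with}\quad -\nabla g(0)=S(M):=\frac1n\sum_{k=1}^nw_kF(X_k/M).
\]
On $\Omega_n$ the Hessian of $g$ on the unit ball is at least $c_2I$, where $c_2=c_1\min_{|x|\le2l+1}F'(x)>0$. Hence
\[
g(v)\ge g(0)-|S(M)||v|+c_2|v|^2/2,\qquad |v|\le1.
\]
By convexity, $|\hat v|\le2|S(M)|/c_2$ whenever $|S(M)|<c_2/2$.

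On $\Omega_n$ we may insert the factor $1_{\{|y(t_{k-1})|\le l\}}$ into the $k$th term of $S(M)$. Split the resulting sum into a martingale and its compensator. By Lemma \ref{lbias}, the martingale has second moment at most $Cd_n(M)^2$, and the compensator has first absolute moment at most $Cd_n(M)(M_n/M)^{1/2}$. Since $M\va h^{1/\alpha-1}d_n(M)=\rho_n(M)$, we conclude that for $1\le x\le\sqrt n$,
\begin{equation}\label{dev}
\PP\big\{|\hat\theta_n(M)-\theta(\ba)|>x\rho_n(M),\ \Omega_n\big\}\le C\big[x^{-2}+x^{-1}(M_n/M)^{1/2}\big].
\end{equation}
Take $M=M_n$. As $\rho_n\to0$ and $\eta$ is arbitrary, \eqref{upper} follows.

{\bf Step 2.} We construct volatilities under which $X_k$ has a prescribed density $q_{\Delta_k}$. Suppose first that $\beta\le1/2$. For a small constant $\eta\in(0,\delta_0]$, apply Lemma \ref{lshift} with
\[
M=M_n,\qquad \delta=\eta n^{-1/2}M^{3\alpha/2},\qquad\text{so that}\quad \Delta_*=c_0\eta n^{-1/2}M^{1-\alpha/2}.
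\]
Since $M^{3\alpha}\le n$, we have $\delta\le\eta$. Since $4-2\alpha\le3\alpha$, we also have $\Delta_*^2\le M^{\alpha-2}$. So \eqref{chi} gives
\begin{equation}\label{chin}
\chi^2\big(q_\Delta(\cdot-\Delta)\,\big|\,q_0\big)\le C\eta^2/n,\qquad 0\le\Delta\le\Delta_*.
\end{equation}
By \eqref{rare} and the inequality $\tau\le(1-2\beta)/(3-2/r)$,
\begin{equation}\label{Tr}
\|T\|_{L^r}\le C\delta M^{-\alpha/r}=C\eta n^{-1/2}M^{\alpha(3/2-1/r)}\le C\eta h^\beta.
\end{equation}
If $\beta>1/2$, we take instead $M=1$, $T=0$, $q_\Delta=p$ and $\Delta_*=c_0\eta n^{-1/2}$. Then \eqref{Tr} is trivial. Also \eqref{chin} still holds, because $\int|p'|^2/p<\infty$ and $p(x-u)\le Cp(x)$ for $0\le u\le1$.

Given $\ba$, put $m(t)=e^{-\alpha a_2h(1-t)}$ and $\bar m=\int_0^1m$. Choose $t_*$ with $\int_0^{t_*}m=\bar m/2$. Let $\Lambda$ be the symmetric tent function with support $[t_*,1]$ and $\int_0^1\Lambda m=\bar m$. We have $\bar m=1+O(h)$ and $t_*=\frac12+O(h)$, so $\Lambda$ is bounded and Lipschitz uniformly in large $n$. Let $\Delta_k\in[0,\Delta_*]$ be a function of $y(t_{k-1})$. Define, successively in $k$,
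\[
\sigma(t_{k-1}+ht)^\alpha=\bar m^{-1}\big(1+T_k\Lambda(t)\big),\qquad t\in[0,1].
\]
Here $T_k$ is drawn from the conditional law of Lemma \ref{lshift} with $\Delta=\Delta_k$ and $X=X_k(t_*)$, using an independent uniform variable revealed at time $t_{k-1}+ht_*$. There is no circularity, since $\Lambda$ vanishes on $[0,t_*]$.

The process $\sigma$ is continuous and adapted, and
\[
\int_0^{t_*}\gamma_k^\alpha=\frac12,\qquad \int_{t_*}^1\gamma_k^\alpha=\frac12+T_k.
\]
The first integrand is deterministic, and the second is known at time $t_*$. So given the past, $X_k(t_*)$ has density $p_{1/2}$ and $X_k$ has density $q_{\Delta_k}$. If $s$ and $t$ belong to the $j$th and $k$th steps, then
\[
|\sigma(t)-\sigma(s)|\le C(T_j+T_k)\big(1\wedge|t-s|/h\big).
\]
By \eqref{Tr}, $\|\sigma(t)-\sigma(s)\|_{L^r}\le C\eta|t-s|^\beta$. Also $\frac12\le\sigma\le2$ for small $\eta$ and large $n$. Thus Condition \ref{c2} holds, even without the term $K|y(t)-y(s)|$.

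{\bf Step 3.} By \eqref{path}, we can fix $l\ge1$ with $\PP\{\|y\|>l\}\le1/4$ for all models in the class. Let $\ba$ be an interior point of $\mathbf A$, and define $\ba'$ by
\[
\theta(\ba')=\theta(\ba)+\xi\,(l,1),\qquad \xi=\frac{\Delta_*\va h^{1/\alpha-1}}{2l}=\frac{c_0\eta}{2l}\,\rho_n.
\]
For large $n$ we have $\ba'\in\mathbf A$ and $a_i'-a_i\ge\xi/2$ for $i=1,2$. Let $Q$ be the law of the observations under $\ba$ and the volatility of Step 2 with $\Delta_k=0$. Let $Q'$ be their law under $\ba'$ and the volatility of Step 2 with
\[
\Delta_k=\Delta_*\,\frac{l-y(t_{k-1})}{2l}\,1_{\{|y(t_{k-1})|\le l\}}.
\]
Both are laws of Markov chains. If $|y(t_{k-1})|\le l$, then
\[
R_k(\theta(\ba))=R_k(\theta(\ba'))+\va h^{1/\alpha}\Delta_k.
\]
In that case, by \eqref{step}, the conditional density of $R_k(\theta(\ba))/(\va h^{1/\alpha})$ is $q_0$ under $Q$ and $q_{\Delta_k}(\cdot-\Delta_k)$ under $Q'$.

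Let $Q''$ be the law of the chain that uses the kernel of $Q'$ on $[-l,l]$ and the kernel of $Q$ elsewhere. By \eqref{chin} and successive conditioning,
\[
1+\chi^2(Q''\,|\,Q)\le(1+C\eta^2/n)^n.
\]
So $Q''$ and $Q$ are within $1/4$ in total variation if $\eta$ is small. The measures $Q''$ and $Q'$ coincide on $\{\max_{k<n}|y(t_k)|\le l\}$, so they are within $1/4$ as well. Hence every test between $Q$ and $Q'$ has error probabilities summing to at least $1/2$. An estimator with error less than $\xi/4$ distinguishes $a_i$ from $a_i'$. This proves \eqref{lower} with $c=c_0\eta/(8l)$. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{adapt}.} (i) Let $M_*$ be the smallest element of $\mathscr M_n$ with $M_*\ge M_n$, so that $M_*\le2M_n$. Sum \eqref{dev} with $x=\frac12\log n$ over all $M\in\mathscr M_n$ with $M\ge M_*$. Outside an event of probability at most $\eta+C/\log n$, we get
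\[
|\hat\theta_n(M)-\theta(\ba)|\le\tfrac12\rho_n(M)\log n\qquad\text{for all these }M.
\]
Since $\rho_n(\cdot)$ is increasing, this implies $\hat M\le M_*$. Therefore
\[
|\hat\theta_n(\hat M)-\theta(\ba)|\le\tfrac32\rho_n(M_*)\log n\le3\rho_n\log n.
\]
The assertion follows since $\rho_n\log n\to0$ and $\eta$ is arbitrary.

(ii) Given $\mathscr F_{t_{k-1}}$, the variable $X_k$ has the law of $z(u)$ with $u=\int_0^1\gamma_k^\alpha$. So $\E_{k-1}F(X_k)=0$ by Lemma \ref{lF}, and Step 1 above applies with $M=1$. The lower bound for $\beta>1/2$ used constant volatilities only, so it applies too. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{free}.} Write $u=u_n$ and $M=uh^{-1/\alpha}=n^{1/(3\alpha)}$. For $t\in[t_{k-1},t_k]$ put $D_k(t)=(y(t)-y(t_{k-1}))/u$. The drift contributes at most $Kh/u\le K/M$ to $|D_k(t)|$. So by \eqref{mom},
\[
\E|D_k(t)|\le C/M,\qquad \E\psi(D_k(t))\le CM^{-\alpha}.
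\]
It\^o's formula gives
\[
uF(D_k(t_k))=\int_{t_{k-1}}^{t_k}b(t)F'(D_k(t))dt+u^{1-\alpha}\int_{t_{k-1}}^{t_k}\sigma(t)^\alpha LF(D_k(t))dt+N_k,
\]
where the $N_k$ are martingale differences with
\[
\E N_k^2\le Cu^2h\int\psi(x/u)\mu(dx)\le Chu^{2-\alpha}.
\]
Sum over $k$ and use $|F'(x)-F'(0)|\le C|x|$, Lemma \ref{lF} and Doob's inequality. We obtain
\[
\E\|\hat B_n-B\|\le C\big[h+M^{-1}+u^{1-\alpha}M^{-\alpha}+u^{1-\alpha/2}\big].
\]
The last two terms equal $n^{-(2-\alpha)/(3\alpha)}$. The first two are smaller because $\alpha>1$.

For the lower bound, use Step 2 of the proof of Theorem \ref{main} with $\beta=0$, $\va=1$ and $a_2=0$. Compare $b\equiv0$, $\Delta_k\equiv0$ with $b\equiv\Delta_*h^{1/\alpha-1}=c_0\eta n^{-(2-\alpha)/(3\alpha)}$, $\Delta_k\equiv\Delta_*$. The normalized increments $h^{-1/\alpha}(y(t_k)-y(t_{k-1}))$ are i.i.d., with densities $q_0$ and $q_{\Delta_*}(\cdot-\Delta_*)$ respectively. By \eqref{chin}, the two laws are within $1/2$ in total variation for small $\eta$, and we conclude as in Step 3. \hfill$\Box$

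\medskip
\noindent{\it Proof of Corollary \ref{cor}.} Choose a compact interval $I\subset(0,\infty)$ whose interior contains $y_0([0,1])$. Let $g$ be a Lipschitz function, bounded above and away from zero, with $g(x)=x^{1/q}$ on $I$. Let $\tilde y$ solve \eqref{model} with $\sigma(t)=v(t)g(\tilde y(t-))$. This model satisfies Condition \ref{c2} with a larger $K$. The processes $y$ and $\tilde y$ agree until they leave $I$, and by \eqref{path} the probability of leaving tends to zero. Now apply \eqref{upper} with $\mathbf A$ a small ball around $\ba$. \hfill$\Box$

\section{Appendix}

\noindent{\it Proof of Lemma \ref{ldesign}.} Let $\Gamma_n=n^{-1}\sum_kw_k^\top w_k$. Its determinant is the empirical variance
\[
V_n(y)=\frac1{2n^2}\sum_{j,k=0}^{n-1}\big(y(t_j)-y(t_k)\big)^2.
\]
We first show that $V_n(y)$ is bounded away from zero in probability, uniformly over the models.

By Condition \ref{c1}, $|y_0'(t)|=|a_1-a_2x_0|e^{-a_2t}\ge c$, so $V_n(y_0)\ge c$ for $n\ge2$. Moreover $V_n(y)^{1/2}\ge V_n(y_0)^{1/2}-\|y-y_0\|$. By \eqref{path} there is $\va_0>0$ such that $\PP\{V_n(y)<c\}\le\eta/3$ whenever $\va\le\va_0$.

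Suppose $\va>\va_0$, and let $0<b\le1$ and $s\in[0,1]$. Apply It\^o's formula to $\phi((y(t)-y(s))/b)$ for $t\in[s,1]$. The function $L\phi$ is continuous and strictly positive, and $|\phi'|\le1$. With \eqref{path} and $\sigma\ge K^{-1}$ we get
\[
(\va_0/b)^\alpha\int_s^1\PP\{|y(t)-y(s)|\le b\}dt\le C/b.
\]
For $t\in[t_k,t_{k+1}]$, \eqref{path} also gives
\[
\PP\{|y(t_k)-y(t_j)|\le b/2\}\le\PP\{|y(t)-y(t_j)|\le b\}+Ch^{1/\alpha}/b.
\]
So the expected proportion of pairs $(j,k)$ with $|y(t_k)-y(t_j)|\le b/2$ is at most
\[
C\va_0^{-\alpha}b^{\alpha-1}+Ch^{1/\alpha}/b.
\]
If that proportion is at most $1/2$, then $V_n(y)\ge b^2/16$. Choosing $b$ small and then $n$ large, we obtain $\PP\{V_n(y)<b^2/16\}\le\eta/3$.

By \eqref{mom} and \eqref{path}, we can choose $l$ so that $\PP\{\|y\|>l\}\le\eta/3$ and $\E_{k-1}1_{\{|X_k|\le l\}}\ge1/2$. On $\{\|y\|\le l\}$ the smallest eigenvalue of $\Gamma_n$ is at least $V_n(y)/(1+l^2)$. Finally,
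\[
\frac1n\sum_{k=1}^nw_k^\top w_k1_{\{|y(t_{k-1})|\le l\}}\big(1_{\{|X_k|\le l\}}-\E_{k-1}1_{\{|X_k|\le l\}}\big)
\]
is an average of bounded martingale differences, so it tends to zero in $L^2$ uniformly. The lemma follows. \hfill$\Box$

\medskip
\noindent{\it Proof of Lemma \ref{lshift}.} Let
\[
L^*f(x)=\int[f(x-u)-f(x)+uf'(x)]\mu(du).
\]
Then $\partial_tp_t=L^*p_t$, and $L^*$ commutes with convolution. The proof has five steps.

{\bf Step 1.} We first show that if $N\ge1$ and $f\in C^2(\R)$ satisfies $|f^{(j)}(x)|\le(N+|x|)^{\alpha-2-j}$ for $j=0,1,2$, then
\begin{equation}\label{symbol}
|L^*f(x)|\le C(N+|x|)^{-2}.
\end{equation}
Put $\ell=N+|x|$. By Taylor's formula, the region $|u|\le\ell/2$ contributes at most $C\ell^{\alpha-4}\ell^{2-\alpha}=C\ell^{-2}$. On $|u|>\ell/2$, the terms $f(x)$ and $uf'(x)$ contribute at most $C\ell^{-2}$. The remaining term is bounded by
\[
C\int_{|u|>\ell/2}|x-u|^{\alpha-2}|u|^{-1-\alpha}du\le C\ell^{-2},
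\]
as one sees by scaling, since $|x|\le\ell$ and $\alpha>1$.

{\bf Step 2.} We solve the Poisson equation $L^*W_t=p_t'$. For $t\in[\frac14,\frac12]$ define
\[
W_t(x)=-\int_t^\infty p_u'(x)du.
\]
Lemma \ref{lp} and scaling give $|p_u^{(j)}(x)|\le C_ju(u^{1/\alpha}+|x|)^{-1-\alpha-j}$. Since $\alpha<2$, the integral converges and can be differentiated, and
\begin{equation}\label{W}
|W_t^{(j)}(x)|\le C_j(1+|x|)^{\alpha-2-j},\qquad \partial_tW_t=p_t',\qquad L^*W_t=-\int_t^\infty\partial_up_u'\,du=p_t'.
\end{equation}
Fix a smooth $\pi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We define a cutoff $\pi_M$ and a function $\bar W$ as follows.
\begin{itemize}
\item If $c_-=0$, let $\pi_M(x)=\pi(x/M)$ and $\bar W=0$.
\item If $c_->0$, let $\pi_M(x)=\pi(|x|/M)$ and $\bar W(x)=C_0(1+x^2)^{\alpha/2-1}$. Here $C_0$ is so large that $\bar W\ge2|W_t|+|p_t'|$ for all $t\in[\frac14,\frac12]$.
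\end{itemize}
Put $A_t=\Delta_*\bar W+\Delta W_t$. We claim that
\begin{equation}\label{A}
A_t\ge0,\qquad -\partial_tA_t\le CA_t,\qquad \pi_MA_{1/2}\le C\Delta_*M^{2\alpha-1}p_{1/2},\qquad \int\pi_MA_{1/2}\le C\Delta_*M^{\alpha-1}.
\end{equation}
If $c_->0$, then $\frac12\Delta_*\bar W\le A_t\le\frac32\Delta_*\bar W$, and \eqref{A} follows from \eqref{W} and Lemma \ref{lp}.

Let $c_-=0$ and $\kappa=c_+\Gamma(-\alpha)>0$. The Fourier transform of $p_t$ is $e^{\kappa t(-i\xi)^\alpha}$. That of $W_t$ is therefore $\kappa^{-1}(-i\xi)^{1-\alpha}e^{\kappa t(-i\xi)^\alpha}$, which means that
\[
W_t(x)=\frac1{\kappa\Gamma(\alpha-1)}\int_0^\infty u^{\alpha-2}p_t(x-u)du>0.
\]
In particular $W_t(x)\ge cx^{\alpha-2}$ for $x\ge1$. Near $-\infty$ we have $p_t'\ge p_t$ by Lemma \ref{lp}, and hence $p_t(x-u)\le e^{-u}p_t(x)$ for $u\ge0$. These facts give $-p_t'\le CW_t$ on $\R$ and $W_{1/2}\le Cp_{1/2}$ on $(-\infty,0]$. For $x\ge0$, \eqref{W} and Lemma \ref{lp} give $W_{1/2}(x)\le C(1+x)^{2\alpha-1}p_{1/2}(x)$. So \eqref{A} holds in this case too.

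{\bf Step 3.} We define $T$. For $u\in[0,\delta]$ let $\omega(u)=2\delta^{-1}(1-u/\delta)$, which is a probability density, and put
\[
S(x,u)=\omega(u)\,\frac{\pi_M(x)A_{1/2-u}(x)}{p_{1/2}(x)}.
\]
By \eqref{A},
\[
\partial_u\big[(1-u/\delta)A_{1/2-u}\big]\le(C-\delta^{-1})A_{1/2-u}\le0
\]
if $\delta\le\delta_0$ and $\delta_0\le1/4$ is small enough. Also $S(x,0)\le Cc_0\le1/2$ if $c_0$ is small enough, and $S(x,\delta)=0$. So
\[
\PP\{T>u\,|\,X=x\}=S(x,u)
\]
defines a conditional law on $[0,\delta]$, with an atom of mass at least $1/2$ at zero. In particular $q_0\ge p/2$. Moreover,
\[
\PP\{T>0\}=\frac2\delta\int\pi_MA_{1/2}\le C\delta^{-1}\Delta_*M^{\alpha-1}\le CM^{-\alpha},
\]
which is \eqref{rare}.

{\bf Step 4.} We compute $q_\Delta$. From $p_{1/2+T}=p_{1/2}+\int_0^\delta1_{\{T>u\}}L^*p_{1/2+u}\,du$ we obtain
\[
q_\Delta=p+\int_0^\delta\omega(u)\,L^*(\pi_MA_{1/2-u})*p_{1/2+u}\,du.
\]
Put $g_t=L^*((1-\pi_M)W_t)$ and $\bar g=L^*(\pi_M\bar W)$. By \eqref{W}, $L^*(\pi_MW_t)=p_t'-g_t$. Since $p_{1/2-u}'*p_{1/2+u}=p'$, we arrive at the exact formula
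\begin{equation}\label{q}
q_\Delta=p+\Delta_*\bar e+\Delta p'-\Delta e,
\end{equation}
where
\[
e=\int_0^\delta\omega(u)\,g_{1/2-u}*p_{1/2+u}\,du,\qquad \bar e=\int_0^\delta\omega(u)\,\bar g*p_{1/2+u}\,du.
\]
Neither $e$ nor $\bar e$ depends on $\Delta$.

{\bf Step 5.} We estimate the remainders. Write $[f]_t^2=\int f^2/p_t$. The Cauchy-Schwarz inequality gives $(f*p_u)^2\le((f^2/p_t)*p_u)\,p_{t+u}$, so
\begin{equation}\label{contr}
[f*p_u]_{t+u}\le[f]_t.
\end{equation}
By \eqref{W} and \eqref{symbol} with $N=M$, we have $|g_t(x)|\le C(M+|x|)^{-2}$. If $c_-=0$, then in addition $g_t=0$ on $(-\infty,M]$, because $L^*f(x)$ depends only on the values of $f$ to the left of $x$. In both cases Lemma \ref{lp} yields
\[
[g_t]_t^2\le C\int_{\R}(M+|x|)^{\alpha-3}dx\le CM^{\alpha-2}.
\]
Hence $[e]_1\le CM^{\alpha/2-1}$ by \eqref{contr} and Minkowski's inequality.

If $c_-=0$, then $\bar e=0$. If $c_->0$, then $|\bar g(x)|\le C(1+|x|)^{-2}$ by \eqref{symbol} with $N=1$, and $|p_{1/2+u}'|\le Cp_{1/2+u}$. Applying \eqref{contr} to $|\bar g|$ gives $[\bar e']_1\le C$.

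By \eqref{q},
\[
q_\Delta(x)-q_0(x+\Delta)=-\int_0^\Delta(\Delta-v)p''(x+v)dv-\Delta_*\int_0^\Delta\bar e'(x+v)dv-\Delta e(x).
\]
Since $q_0\ge p/2$, $p'\ge-Cp$ and $\Delta\le1$, we have $q_0(x+\Delta)\ge cp(x+v)$ for $0\le v\le\Delta$. Minkowski's inequality now gives
\[
\chi^2\big(q_\Delta\,\big|\,q_0(\cdot+\Delta)\big)^{1/2}\le C\big(\Delta^2[p'']_1+\Delta_*\Delta[\bar e']_1+\Delta[e]_1\big)\le C\Delta_*\big(\Delta_*+M^{\alpha/2-1}\big).
\]
After a translation this is \eqref{chi}. \hfill$\Box$

\end{document}
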